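# Limits of model identification and selection for single-index varying-coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selection procedures for single-index varying-coefficient models start from a consistent estimator of the index. Nonsingular design and information matrices do not guarantee that one exists. We count the indices that can represent one distribution under these conditions, when the $p$ index covariates are bounded and have a density and the $q$ linear covariates may depend on them. With infinitely differentiable coefficients the number is unbounded, already for $p=3$ and $q=2$. With analytic coefficients it is finite. Its maximum over $p$ is $2^{q+o(q)}$ if the information is required to be nonsingular in the model with only the active covariates, and $\exp(q^{2/3+o(1)})$ if it is nonsingular in the full model. In the second case, the maximum for $p=2$ is exactly $q(q+1)/2$. The analytic maxima are also the lengths of the shortest consistent lists of index estimators.

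**Keywords** Global identifiability · Initial estimator · Single-index varying-coefficient model · Variable selection

## 1 Introduction

The single-index varying-coefficient model specifies that

$$m:=E(Y\mid X,Z)=g^\top(X^\top\beta)Z, \tag{1}$$

where $X\in R^p$, $Z\in R^q$, $g$ is a vector of unknown functions, and $\beta$ is a unit vector with positive first component. Lai et al. (2021) give a two-stage procedure that selects the components of $\beta$ and classifies those of $g$ as zero, constant or varying. Their theory assumes regularity conditions C1–C7 and an initial value within $O(n^{-1/2})$ of the true index. It is natural to ask whether the initial value can be obtained from C1–C7, which would make the theory global.

Nonsingular information is a local condition (Rothenberg 1971), so this is a question about global identification. If $E(ZZ^\top\mid X)$ is nonsingular, then $g(X^\top\beta)$ is identified and the question reduces to the ordinary single-index model. However, C5 only requires $E(ZZ^\top\mid X^\top\beta)$ to be nonsingular. The distinction arises in the body fat analysis of Lai et al. (2021). There $X$ contains the ratio of abdomen to hip, while $Z$ contains an intercept and both measurements, so $E(ZZ^\top\mid X)$ is singular.

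Earlier work treats particular relations between $X$ and $Z$. Lin and Kulasekera (2007) prove identifiability for single-index, partially linear single-index and additive-index models; see also Yuan (2011). The closest result is due to Fan et al. (2003). When $Z$ consists of an intercept and coordinates of $X$, the index is unique unless $m$ is a product of two linear forms plus an affine function. We know of no earlier bound on the number of indices for general $Z$.

In this paper, we determine how large this number can be. The answer depends on a detail of C7, which requires nonsingular information only after the inactive components of $Z$ have been deleted. For analytic coefficients, this allows $2^{q+o(q)}$ indices. Requiring it before deletion lowers the maximum to $\exp(q^{2/3+o(1)})$, however large $p$ is. Without analyticity, neither version bounds the number. These results do not contradict the local theorems of Lai et al. (2021). They show that the assumed initial value cannot be dispensed with, and they quantify what can be recovered without it.

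Section 2 states the results, and Sect. 3 gives the constructions behind the lower bounds. Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Limits of identification

Throughout, $p\ge2$, $X$ is bounded and has a Lebesgue density, and $E(\|Z\|^4+Y^4)<\infty$. A *representation* of the law of $(X,Z,Y)$ is a pair $(\beta,g)$ satisfying (1), with $g$ twice continuously differentiable. Write $U=X^\top\beta$. The representation is *analytic* if $g$ is real analytic on a neighborhood of the convex hull of the support of $U$. Its *active set* is $\{k:g_k\not\equiv0\}$. For a set $S$ containing the active set, consider the following conditions.

- *R1* The smallest eigenvalue of $E(ZZ^\top\mid U)$ is almost surely bounded away from zero.
- *R2* For every nonzero $\delta\perp\beta$,
$$I_S(\delta):=\inf_h E\{\delta^\top X\,g'(U)^\top Z-h(U)^\top Z_S\}^2>0.$$

The infimum is attained by conditional least squares. Hence R2 fails exactly when

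$$\delta^\top X\,g'(U)^\top Z=h(U)^\top Z_S\quad\text{a.s.} \tag{2}$$

for some $h$ and some $\delta$ not proportional to $\beta$.

We call a representation *regular* if R1 and R2 hold with $S$ the active set, and *fully regular* if they hold with $S=\{1,\dots,q\}$. Full regularity implies regularity. Under R1, the index of an analytic representation determines its coefficients.

In Lai et al. (2021), C5 implies R1, and C7 is R2 for the active set. Their other conditions concern the kernel, moments, smoothness, and positivity of the index density (C1). When we say that a representation satisfies C1–C7, we impose C1 at the index of that representation. Their version also covers nearby indices; see Remark 1.

### 2.1 Smooth coefficients

**Theorem 1** *Let $b_1,\dots,b_N$, $N\ge2$, be the vertices of a polytope in $[0,1]^{p-1}$. There is a law with $q=2$ such that, for every $j$, the unit vector proportional to $(1,b_j^\top)^\top$ is the index of a fully regular $C^\infty$ representation satisfying C1–C7.*

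Polygons give arbitrarily many indices for $p=3$. The cube realizes every possible support of $\beta$, and so gives the following consequence.

**Corollary 1** *Let $q=2$. For every sample size and every selection rule, there is a model satisfying C1–C7 in which the rule finds the support of $\beta$ with probability at most $2^{1-p}$. This is the success probability of a random guess.*

**Remark 1** For $p=3$, the proof also works with $X$ uniform on the unit sphere, although this law has no density in $R^3$. Every projection is then uniform on $[-1,1]$, so C1 holds for all indices simultaneously.

### 2.2 Analytic coefficients

Let $N(p,q)$ be the supremum, over all laws, of the number of fully regular analytic representations. Define $N^*(p,q)$ in the same way for regular analytic representations. The next theorem is the main result.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for all $p,q\ge2$,*

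$$c\min(p,q^{2/3})\log\Big(2+\frac{q}{p^{3/2}}\Big)\le\log N(p,q)\le C\min(p,q^{2/3})\log q. \tag{3}$$

*Moreover, $N(2,q)=q(q+1)/2$. The lower bounds are attained by representations satisfying C1–C7.*

Thus $\max_p\log N(p,q)=q^{2/3+o(1)}$. If $p\le q^{2/3-\epsilon}$ for a fixed $\epsilon>0$, the two sides of (3) have the same order, $p\log q$.

**Remark 2** The exponent $2/3$ arises as follows. An index with $\nu^2$ free coordinates can be made to solve an equation between $\nu\times\nu$ matrices, at the cost of $O(\nu^3)$ covariates. Conversely, we show that every index is the value of one of a few rational maps of $O(q^{2/3})$ real parameters.

Under the information condition that Lai et al. (2021) actually impose, the number is much larger.

**Theorem 3** *For $p\ge q\ge3$,*

$$\binom{q-1}{\lfloor(q-1)/2\rfloor}\le N^*(p,q)\le2^q\exp(Cq^{2/3}\log q).$$

*The upper bound holds for all $p,q\ge2$. The lower bound is attained by representations that satisfy C1–C7 and have distinct active sets of equal size.*

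In particular, preferring the sparsest of these representations does not resolve the ambiguity.

### 2.3 The best possible procedure

The counts have an exact statistical meaning. Let $\mathcal P$ be the set of pairs $(P,\beta)$ such that $\beta$ is the index of a fully regular analytic representation of $P$. Estimators are based on $n$ independent observations and may be randomized.

**Theorem 4** *Fix $p,q\ge2$ and put $N=N(p,q)$. There are estimators $\hat\beta_1,\dots,\hat\beta_N$ such that $\min_j\|\hat\beta_j-\beta\|\to0$ in probability for every $(P,\beta)\in\mathcal P$. No shorter list has this property, and*

$$\sup_{\hat\beta}\ \inf_{(P,\beta)\in\mathcal P}\ \inf_{\epsilon>0}\ \liminf_{n\to\infty}P(\|\hat\beta-\beta\|\le\epsilon)=\frac1N.$$

*The same holds for regular analytic representations, with $N=N^*(p,q)$.*

## 3 Examples

In each example, $X$ has the law given by the following lemma for the indices concerned.

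**Lemma 1** *Given pairwise nonparallel unit vectors $\beta_1,\dots,\beta_N$, there is a bounded $X$ with a density such that, for every $j$:*

(i) *$\beta_j^\top X$ has support $[-1,1]$ and a positive $C^\infty$ density there;*

(ii) *$E\{\psi(X)\mid\beta_j^\top X=t\}$ is $C^\infty$ on $[-1,1]$ for every smooth $\psi$;*

(iii) *for $|t|\le1$, the conditional law has a density on the hyperplane $\beta_j^\top x=t$, and its support contains the intersection of that hyperplane with the closed unit ball.*

The letter $W$ denotes independent uniform signs, or vectors of them, independent of $X$. We take $Y=m+\varepsilon$ with independent standard normal $\varepsilon$. Since $Z$ will be a smooth function of $X$ and the signs, Lemma 1 reduces C1–C7 to two checks: $E(ZZ^\top\mid U=t)$ is nonsingular for each $t$, and (2) is impossible.

**Example 1** Let $\beta_j$ be as in Theorem 1 and put $\ell_j=\beta_j^\top X$. Fix a small $\eta>0$. Let $\theta$ be smooth, equal to $0$ on $(-\infty,-\eta]$ and to $\pi/2$ on $[\eta,\infty)$, with $\theta'>0$ in between. Define

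$$g=(\cos2\theta,\sin2\theta)^\top,\quad a^-=(\cos\theta,\sin\theta)^\top,\quad a^+=(-\sin\theta,\cos\theta)^\top.$$

Let $\chi\ge0$ be smooth and positive exactly on $(0,\infty)$. Put $\chi^\pm=\prod_i\chi(\pm\ell_i-\eta)$ and $\chi_j^\pm=\prod_{i\ne j}\chi(\pm\ell_i-\eta)$, and set

$$Z=\sum_\pm\Big\{\chi^\pm W^\pm+\sum_j\chi_j^\pm W_j^\pm a^\pm(\ell_j)\Big\},\qquad W^\pm\in\{-1,1\}^2.$$

Since $g(t)-g(\pm\eta)$ is orthogonal to $a^\pm(t)$, the inner product of each summand with $g(\ell_i)$ does not depend on $i$. Thus $m=g(\ell_i)^\top Z$ has $N$ representations.

**Example 2** Let $p=2$ and $E_i=\exp(Ki+2^iX_1+4^iX_2)$ for $0\le i\le q$. Put $m=E_0$ and $Z_i=E_i-E_0$, so that $Z_0=0$. For $i<j$, the ratio $\rho=E_i/E_j$ is an exponential function of $X_1+(2^i+2^j)X_2$. It is below one on the whole range if $K$ is large. Hence

$$m=\frac{\rho Z_j-Z_i}{1-\rho}.$$

This gives $q(q+1)/2$ distinct indices. Every set of one or two covariates is the set of varying coefficients in one of these representations.

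**Example 3** Let $P_1(b),\dots,P_d(b)$, $d\ge2$, be matrices that are affine in $b\in R^{p-1}$, with $P_l$ of size $k_{l-1}\times k_l$. Put $k=k_1+\dots+k_d$. Let $\mathcal B$ be a finite set of at least two zeros of $\Pi=P_1\cdots P_d$ at which the differential of $\Pi$ is injective.

Write $\alpha=(\alpha_0,\alpha_1,b)\in R^{p+1}$ and $y=(y_1,\dots,y_d)$ with $y_l\in R^{k_l}$. Let $\bar P_l(\alpha)$ be linear in $(\alpha_1,b)$ and equal to $P_l(b)$ when $\alpha_1=1$. The equations

$$\begin{aligned}
\alpha_1y_{d,i+1}+\alpha_0y_{d,i}&=0&&(1\le i<k_d),\\
\alpha_1y_{l-1}-\bar P_l(\alpha)y_l&=0&&(2\le l\le d),\\
\bar P_1(\alpha)y_1&=0
\end{aligned} \tag{4}$$

are linear in the entries of $\alpha y^\top$. They therefore define a linear space $L$ of $(p+1)\times k$ matrices. Identify $M\in L$ with the random variable $(1,X^\top)MW$. Call the entry corresponding to $\alpha_1y_{d,1}$ the *marked* entry. Let $Z$ be a basis of the subspace $L_0\subset L$ on which it vanishes, and let $m\in L$ have marked entry one. Then $q<(p+1)k$.

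For $b\in\mathcal B$ and $\alpha=(-s,1,b)$, the solutions of (4) are the multiples of a single vector $y(s)$, whose last block is $(1,s,\dots,s^{k_d-1})$. Thus

$$m-\alpha y(s)^\top=g_b(s)^\top Z \tag{5}$$

with $g_b$ polynomial. Substituting $s=(1,b^\top)X$ annihilates the second term on the left. Each $b\in\mathcal B$ therefore gives a representation.

**Example 4** Let $p=q$ and $k=\lfloor(q-1)/2\rfloor$. Choose $a_1,\dots,a_q\in R^k$ such that any $k$ of them are independent. Put $Z_1=1$, $Z_i=X_i+a_i^\top W$ for $i\ge2$, and $m=X_1+a_1^\top W$. For each $k$-element set $S'\subset\{2,\dots,q\}$, write $a_1=\sum_{i\in S'}\theta_ia_i$. All the $\theta_i$ are nonzero, and

$$m=\Big(X_1-\sum_{i\in S'}\theta_iX_i\Big)Z_1+\sum_{i\in S'}\theta_iZ_i.$$

## 4 Discussion

We have shown that global selection consistency in model (1) needs an identifying assumption beyond C1–C7. For analytic coefficients, the possible ambiguity is finite, and we have determined its growth exponent under both versions of the information condition.

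A factor of up to $\log q$ remains between the two sides of (3) when $p$ is near or above $q^{2/3}$. Also, the list in Theorem 4 is only shown to be consistent. We obtain neither a rate of convergence nor an efficient algorithm for it.

## Appendix: Technical proofs

**Proof of Lemma 1** Let $\varphi\ge0$ be smooth and positive exactly on $\{\|x\|<1+\epsilon\}$. For small $\epsilon$, the caps of this ball given by $\pm\beta_i^\top x>1$ are disjoint. Take the density proportional to

$$\varphi(x)\Big\{1-\sum_i1(|\beta_i^\top x|>1)\Big\}.$$

On the hyperplane $\beta_j^\top x=t$, $|t|\le1$, the term $i=j$ vanishes. The integral of $\psi\varphi$ over the hyperplane is smooth in $t$. So is the integral of $\psi\varphi1(|\beta_i^\top x|>1)$ for $i\ne j$, as one sees by using $\beta_j^\top x$ and $\beta_i^\top x$ as two coordinates. The section of the support is convex, contains the section of the unit ball, and has $t\beta_j$ in its relative interior. The density is positive on that relative interior. All three claims follow. □

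**Proof of Theorem 1** Since $b_j$ is a vertex, there is a unit vector $w_j\perp\beta_j$ with $\beta_i^\top w_j>0$ for $i\ne j$. Choose $\kappa>0$ below all these numbers and all $\beta_i^\top\beta_j$, and use Example 1 with $\eta=\kappa/4$. The points $x_j^\pm(t)=t\beta_j\pm(1-t^2)^{1/2}w_j$ satisfy

$$\pm\beta_i^\top x_j^\pm(t)>\eta\qquad\text{for } i\ne j\text{ and }\pm t\ge-\eta.$$

Condition on $\ell_j=t$. If $|t|\le\eta$, each of $\chi_j^+$ and $\chi_j^-$ is positive with positive probability, and $a^+(t),a^-(t)$ span $R^2$. If $\pm t>\eta$, then $\chi^\pm$ is positive with positive probability. In both cases $E(ZZ^\top\mid\ell_j=t)$ is nonsingular.

Suppose that (2) holds, and compare the coefficients of $W_j^-$. For $|t|<\eta$ we have $g'(t)^\top a^-(t)=-2\theta'\sin\theta\ne0$. Hence, for almost every such $t$, $\delta^\top X$ is constant on an open part of the hyperplane. This forces $\delta$ to be proportional to $\beta_j$.

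For Remark 1, note that the points $x_j^\pm(t)$ lie on the sphere, and that an arc of a circle affinely spans its plane. Averages of smooth functions over these circles are even in the radius, and hence smooth in $t\in[-1,1]$. □

**Proof of the lower bounds in Theorem 2** We may increase $q$ by appending independent signs with zero coefficients. We may increase $p$ by appending independent uniform variables with zero loadings. Both operations preserve R1 and the other conditions in C1–C7, with R2 preserved because the new variables cannot enter an identity (2).

*The plane.* In Example 2, parametrize a line $x_1+(2^i+2^j)x_2=t$ by $s$. On this line, $E_l$ is a positive multiple of $e^{\lambda_ls}$, and the only coincidence of exponents is $\lambda_i=\lambda_j$. So the only linear relation is $E_i-\rho E_j=0$. Its coefficients do not sum to zero, so it is not a relation among the $Z_l$. This proves R1. Moreover, $g'^\top Z=\rho'E_j/(1-\rho)$, and $se^{\lambda_js}$ is not a linear combination of exponentials. This rules out (2), so $N(2,q)\ge q(q+1)/2$.

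*Regularity in Example 3.* If $M\in L_0$ vanishes conditionally on $(1,b^\top)X=s$, then $M=\alpha y^\top$ with $\alpha=(-s,1,b)$. By (4), $y$ is a multiple of $y(s)$. The marked entry then gives $M=0$, which proves R1.

Differentiating (5) shows that $g_b'(s)^\top Z=y(s)^\top W$ on this hyperplane. Suppose that (2) holds. After subtracting a multiple of the index, we may take $\delta=(0,v)$. For almost every $s$ there is then a vector $\dot y$ such that

$$(0,0,v^\top)^\top y(s)^\top+\alpha\dot y^\top\in L_0.$$

The marked entry and the first line of (4) give $\dot y_d=0$. Write $\dot P_l$ for the derivative in direction $v$. The other lines give

$$\dot y_{l-1}=\dot P_ly_l(s)+P_l\dot y_l,\qquad \dot P_1y_1(s)+P_1\dot y_1=0.$$

Consequently $\dot\Pi\,y_d(s)=0$ for infinitely many $s$. These vectors $y_d(s)$ span $R^{k_d}$, so $\dot\Pi=0$ and $v=0$. The representations are fully regular.

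*A matrix equation with many solutions.* We use the quadratic weights of Strassen's (1987) degeneration of matrix multiplication; see Vrana and Christandl (2017) for longer products. Take $\nu^2$ variables $b_{ij}$, $0\le i,j<\nu$, and put $\mathcal I_l=\{di+l(j-i):0\le i,j<\nu\}$. Index the rows of $P_l$ by $\mathcal I_{l-1}$ and its columns by $\mathcal I_l$. Put

$$\tau^{(j-i)^2}(b_{ij}-l)\quad\text{at position}\quad\big(di+(l-1)(j-i),\ di+l(j-i)\big),$$

and zero elsewhere. The position determines $(i,j)$, and $k\le d^2\nu$.

The entry $(di,dj)$ of $\Pi$ is a sum over paths whose $d$ increments add up to $d(j-i)$. The sum of their squares is at least $d(j-i)^2$, with equality only when all increments equal $j-i$. Hence

$$\tau^{-d(j-i)^2}\Pi_{di,dj}=\prod_{l=1}^d(b_{ij}-l)+\tau R_{ij}(b,\tau)$$

for polynomials $R_{ij}$. These are all the entries of $\Pi$. For small $\tau>0$, the implicit function theorem gives $d^{\nu^2}$ real zeros with invertible differential. Therefore

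$$N(p,q)\ge d^{\nu^2}\qquad\text{if } p>\nu^2\text{ and } q\ge3d^2\nu^3.$$

For $q\ge12$, take $\nu=\min\{\lfloor(p-1)^{1/2}\rfloor,\lfloor(q/12)^{1/3}\rfloor\}$ and $d=\lfloor\{q/(3\nu^3)\}^{1/2}\rfloor\ge2$. This gives the left side of (3). For $q<12$, use $N(p,q)\ge N(2,2)\ge3$. □

The upper bounds use the following theorem of Milnor (1964). The common zero set in $R^d$ of any family of polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{d-1}$ connected components.

We also need two general lemmas. The first is the classical Wronskian argument. The second is in the spirit of Terracini's lemma and of Green's (1989) restriction theorem. Gradients are regarded as linear forms.

**Lemma 2** *Let $\mathcal S$ be an $s$-dimensional space of analytic maps on a connected open set. For Lebesgue almost every $x$ and every $i\ge0$, the map taking $\phi\in\mathcal S$ to its Taylor polynomial of degree $i$ at $x$ has rank at least $\min(i+1,s)$.*

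**Proof** The maximal rank $\rho_i$ is attained almost everywhere, and $\rho_0\ge1$ if $s\ge1$. Suppose that $\rho_{i+1}=\rho_i<s$. On some open set the two kernels coincide and vary analytically with $x$. Differentiate the equations satisfied by an analytic section of this kernel. Since the derivatives of order $i+1$ also vanish, the derivative of the section lies in the kernel. The kernel is therefore locally constant. Its elements vanish on an open set and so are zero, a contradiction. □

**Lemma 3** *Let $\mathcal S$ be a space of dimension at most $s$ of polynomial maps from a vector space $H$ to $R^k$. Let $a\ge\nu+s/\nu+1$. For almost all $v_1,\dots,v_a\in H$ and $w_1,\dots,w_\nu\in R^k$, the only $\phi\in\mathcal S$ that vanishes on $\operatorname{span}(v_1,\dots,v_a)$ and satisfies $\nabla(w_l^\top\phi)(v_l)=0$ for $l\le\nu$ is zero.*

**Proof** Let $\mathcal S_l$ be the subspace satisfying the first $l$ gradient conditions. For some $l<\nu$, the difference $\rho=\dim\mathcal S_l-\dim\mathcal S_{l+1}$ is at most $s/\nu$. For almost every choice, $\rho$ is the maximum over $(v,w)$ of the rank of $\phi\mapsto\nabla(w^\top\phi)(v)$ on $\mathcal S_l$.

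Define $G_w:H\to\mathcal S_l^*$ by $G_w(v)(\phi)=w^\top\phi(v)$. Its differential has rank at most $\rho$ everywhere. Put $H'=\operatorname{span}(v_{\nu+1},\dots,v_a)$. Since $a-\nu\ge\rho+1$, for almost every choice of these vectors there is an open set of $w$ for which $G_w|_{H'}$ has rank $\rho$ at $v_{\nu+1}$.

By the constant rank theorem, $G_w(H')$ then contains the image of a neighborhood of $v_{\nu+1}$ in $H$. If $\phi\in\mathcal S_l$ vanishes on $H'$, it follows that $w^\top\phi$ vanishes on that neighborhood, and hence identically. This holds for an open set of $w$, so $\phi=0$. □

Now fix a law with $q\ge1$ and $N\ge2$ fully regular analytic representations. Put $r=q+1$, $e=(1,0,\dots,0)^\top$ and $F=(m,Z^\top)^\top$. Rescale the indices to linear forms $\ell_j$ with $\ell_j(e)=1$, and rescale the arguments of $g_j$ accordingly. Then $c_j=(1,-g_j^\top)^\top$ satisfies $c_j(\ell_j(X))^\top F=0$.

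Let $\mathcal O$ be the interior of the convex hull of the support of $X$. Let $\kappa$ be the maximal rank of the vectors $c_j(\ell_j(x))$ for $x\in\mathcal O$. Let $A(x)$ be the $k\times r$ matrix of the map

$$\gamma\mapsto\big(\gamma\wedge c_{j_1}(\ell_{j_1}(x))\wedge\dots\wedge c_{j_\kappa}(\ell_{j_\kappa}(x))\big)_{j_1,\dots,j_\kappa}.$$

This matrix is analytic in $x$. Outside a null set, its kernel is the span of the $c_j(\ell_j(x))$. Thus

$$A(x)c_j(\ell_j(x))=0\ \text{ on }\mathcal O,\qquad \ker A(X)\perp F\ \text{ a.s.} \tag{6}$$

Let $V=\{A(\cdot)\gamma:\gamma\in R^r\}$. When one representation is fixed, we drop $j$ and write

$$H_t=\{x\in\mathcal O:\ell(x)=t\},\qquad u_t(x)=\frac{A(x)c(t)}{\ell(x)-t}.$$

By (6), $u_t(x)$ is analytic in $(t,x)$ and equals $-A(x)c'(t)$ on $H_t$. Below, "almost every" $x$ or $t$ refers to the law of $X$ or $\ell(X)$.

**Lemma 4**

(a) *For almost every $t$, $A\gamma$ vanishes on $H_t$ only if $\gamma$ is a multiple of $c(t)$.*

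(b) *Let $\delta$ be a linear form with $\delta(e)=0$. If $(\delta u_t)|_{H_t}\in V|_{H_t}$ for almost every $t$, then $\delta=0$.*

(c) *The space $B=\operatorname{span}(\ell_1,\dots,\ell_N)$ has dimension at most $r$.*

**Proof** For (a), subtract a multiple of $c(t)$ so that $\gamma=(0,h^\top)^\top$. By (6), $h^\top Z=0$ conditionally on $\ell(X)=t$. Then R1 gives $h=0$.

For (b), if $\delta u_t=A\gamma$ on $H_t$, then $\delta(x)c'(t)+\gamma\in\ker A(x)$ there. By (6), $\delta(X)g'(t)^\top Z=\gamma^\top F$ conditionally on $\ell(X)=t$. The right side is a linear combination of $Z$, because $m=g(t)^\top Z$. So R2 makes $\delta$ proportional to $\ell$, and $\delta(e)=0$ gives $\delta=0$.

For (c), part (b) shows that no function $A(x)c_j'(\ell_j(x))$ vanishes identically. Choose $x$ and $w$ with $w^\top A(x)c_j'(\ell_j(x))\ne0$ for all $j$. Differentiating (6) shows that every $\ell_j$ lies in the image of the linear map $\gamma\mapsto\nabla(w^\top A\gamma)(x)$ on $R^r$. □

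Put $D=r(r+1)$, and let $\mathcal A$ be the space of affine functions with linear part in $B$. The span $\mathcal AV$ of products has dimension at most $D$, and so does $(V+\mathcal Au_t)|_{H_t}$.

Call $x$ *good* if the following holds for every representation, with $t=\ell(x)$. The conclusion of Lemma 4(a) holds at $t$, and the elements of these two spaces are determined by their Taylor polynomials of degree $D$ at $x$. By Lemma 2 and Fubini's theorem, almost every $x$ is good.

Let $f_{x,\gamma}(v)$ be the Taylor polynomial of degree $D$ of $v\mapsto A(x+v)\gamma$. Let $\bar u_x(v)$ be that of degree $D-1$ of $v\mapsto u_t(x+v)$, where $t=\ell(x)$. Then

$$f_{x,c(t)}=\ell\,\bar u_x. \tag{7}$$

For a linear form $\delta$ with $\delta(e)=1$, let $M_x(\delta)$ map $\gamma$ to the polynomial $z\mapsto f_{x,\gamma}(z-\delta(z)e)$. Define

$$\Gamma=\{\delta\in B:\ \delta(e)=1,\ \operatorname{rank}M_x(\delta)<r\text{ for all }x\in\mathcal O\}.$$

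This set is defined by polynomials of degree at most $rD$.

**Lemma 5** *Every $\ell_j$ is an isolated point of $\Gamma$.*

**Proof** Membership follows from (7). Suppose that $\ell+\epsilon_i\delta_i\in\Gamma$, with $0<\epsilon_i\to0$ and $\delta_i\to\delta\ne0$. Then $\delta(e)=0$.

Fix a good $x$ and put $t=\ell(x)$. The kernel of $M_x(\ell)$ is spanned by $c(t)$. For large $i$, the kernel of $M_x(\ell+\epsilon_i\delta_i)$ therefore contains a vector $\gamma_i\to c(t)$ with first coordinate one. Since $M_x(\ell)$ is injective on vectors with first coordinate zero, $\{\gamma_i-c(t)\}/\epsilon_i$ is bounded. Let $\dot\gamma$ be a limit point.

Passing to the limit and using (7) gives $f_{x,\dot\gamma}=\delta\bar u_x$ on $\ker\ell$. As $x$ is good, $A\dot\gamma=\{\delta-\delta(x)\}u_t$ on $H_t$. Since $u_t|_{H_t}\in V|_{H_t}$, this contradicts Lemma 4(b). □

**Proof of the upper bounds in Theorem 2** Lemma 5 and Milnor's theorem give $N\le(2rD)^p$.

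Suppose next that $p=2$. Then $B$ is the whole dual plane, and Lemma 5 gives a form $\delta\notin\Gamma$ with $\delta(e)=1$. Thus $\gamma\mapsto A\gamma$ is injective on some segment with direction $v_*\in\ker\delta$. By Lemma 2, at some point of this segment there is a nonzero $r\times r$ determinant whose $l$th row is a row of $\partial_{v_*}^{i_l}A$, with $i_l\le l-1$.

Replacing $v_*$ by a variable direction turns this determinant into a nonzero binary form of degree at most $r(r-1)/2$. By (6), it vanishes on every $\ker\ell_j$. Hence $N\le q(q+1)/2$.

It remains to prove that

$$\log N\le Cr^{2/3}\log r. \tag{8}$$

Put $\nu=\lceil r^{1/3}\rceil$ and $a=\lceil2r/\nu\rceil+2\nu$. Draw $x_1,\dots,x_\nu$ from the law of $X$, and draw standard normal vectors $z_1,\dots,z_a\in R^p$ and $w_1,\dots,w_\nu\in R^k$, all independently. The claims below hold with probability one, simultaneously for the $N$ representations. For a fixed representation, write

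$$t_i=\ell(x_i),\qquad H=\ker\ell,\qquad v_l=z_l-\ell(z_l)e.$$

*Step 1: a small space containing the index.* Let

$$\mathcal D=\{\delta\in B:\text{ for each } i\le\nu,\ \delta\bar u_{x_i}=f_{x_i,\gamma}\text{ for some }\gamma\}.$$

By (7), $\ell\in\mathcal D$. We show that $\dim\mathcal D\le a+1$.

If $\delta\bar u_{x_i}=f_{x_i,\gamma}$, then

$$(\ell-t_i)A\gamma-\{\delta-\delta(x_i)\}Ac(t_i)\in\mathcal AV$$

has zero Taylor polynomial of degree $D$ at the good point $x_i$. It therefore vanishes, and $\{\delta-\delta(x_i)\}u_{t_i}\in V$. Let $\mathcal D_0$ consist of the elements of $\mathcal D$ that vanish at $e,x_1,\dots,x_\nu$, and let $\mathcal U=\operatorname{span}(u_{t_1},\dots,u_{t_\nu})$. We have shown that $\mathcal D_0\mathcal U\subset V$.

By analyticity, a fixed finite-dimensional space contains $u_t$ either for all $t$ or for at most countably many. Since $\ell(X)$ has a density, either $\mathcal U$ contains every $u_t$ or $\dim\mathcal U=\nu$. In the first case, $\mathcal D_0=0$ by Lemma 4(b).

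In the second case, choose coordinates $\xi$ centered at $x_1$ whose first members form a basis of $\mathcal D_0$. Order vector monomials by degree and then lexicographically. Choose a basis of $\mathcal U$ with distinct lowest monomials $\mu_1,\dots,\mu_\nu$. For $i\ne i'$, the equation $\xi_l\mu_i=\xi_{l'}\mu_{i'}$ has at most one solution $(l,l')$. Counting the distinct lowest monomials in $\mathcal D_0\mathcal U$ gives

$$\nu\dim\mathcal D_0-\binom\nu2\le r.$$

In both cases, $\dim\mathcal D\le r/\nu+(\nu-1)/2+\nu+1\le a+1$. The space $\mathcal D$ does not depend on the $z_l$. Consequently,

$$\delta\in\mathcal D,\quad\delta(v_1)=\dots=\delta(v_a)=0\quad\Longrightarrow\quad\delta\in R\ell. \tag{9}$$

*Step 2: linear systems with few parameters.* Introduce $a+\nu^2$ parameters

$$\vartheta=\big((\theta_l)_{l\le a},(\lambda_{il})_{i,l\le\nu}\big),$$

and put $v_l(\vartheta)=z_l-\theta_le$. Let $\mathcal E_i(\vartheta)$ be the space of $(\gamma,\delta)\in R^r\times B$ satisfying

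$$\begin{aligned}
&\delta=0\ \text{ and }\ f_{x_i,\gamma}=0\quad\text{on }\operatorname{span}\{v_1(\vartheta),\dots,v_a(\vartheta)\},\\
&\nabla(w_l^\top f_{x_i,\gamma})(v_l(\vartheta))=\lambda_{il}\delta\qquad(l\le\nu).
\end{aligned}$$

These linear equations do not depend on the representation. Their coefficients are polynomials of degree at most $D$ in $\vartheta$.

To representation $j$, associate the value $\vartheta^j$ given by $\theta_l=\ell(z_l)$ and $\lambda_{il}=w_l^\top\bar u_{x_i}(v_l)$. By (7), $(c(t_i),\ell)\in\mathcal E_i(\vartheta^j)$.

For any $(\gamma,\delta)\in\mathcal E_i(\vartheta^j)$, consider $\phi=(f_{x_i,\gamma}-\delta\bar u_{x_i})|_H$. It belongs to a space of dimension at most $2r$ that does not depend on the $z_l$ or $w_l$. It vanishes on the span of the $v_l$. Since $\delta(v_l)=0$, it also satisfies $\nabla(w_l^\top\phi)(v_l)=0$. Lemma 3 gives $\phi=0$, so $\ell$ divides $f_{x_i,\gamma}-\delta\bar u_{x_i}$. For any two elements of $\mathcal E_i(\vartheta^j)$, it follows that

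$$\ell\ \text{ divides }\ \Phi:=\tilde\delta f_{x_i,\gamma}-\delta f_{x_i,\tilde\gamma}. \tag{10}$$

*Step 3: recovering the index from the parameters.* We first choose polynomial bases for kernels. Let $M(\vartheta)$ have $s$ columns and entries of degree at most $D$, and fix $\rho<s$. For generic constant matrices $G_1,G_2$ with $\rho$ and $s-\rho$ rows, the square matrix

$$\begin{pmatrix}G_1M(\vartheta)\\G_2\end{pmatrix}$$

is invertible at each of the finitely many $\vartheta^j$ where $M$ has rank $\rho$. The last $s-\rho$ columns of its adjugate form a basis of $\ker M$ at those points, and have degree at most $sD$.

Choose such bases, for every rank, for each system $\mathcal E_i$. Do the same for the joint system in $(\gamma_1,\dots,\gamma_\nu,\delta)$ that requires $(\gamma_i,\delta)\in\mathcal E_i$ for all $i$. For each representation there are two cases.

*Case 1: some $\Phi$ in (10) is nonzero.* By bilinearity, we may take the two elements from the chosen basis. Write $\Phi=\ell^\mu\Psi$, where $1\le\mu\le D+1$ and $\Psi|_H\ne0$. Choose $z_0$ and $w_0$, common to all representations in this case, so that $w_0^\top\Psi(z_0-\ell(z_0)e)\ne0$. Add one parameter $\theta_0$, with value $\ell(z_0)$, and put $v_0=z_0-\theta_0e$. Then

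$$\nabla(w_0^\top\partial_e^{\mu-1}\Phi)(v_0)=\mu!\,\{w_0^\top\Psi(v_0)\}\,\ell.$$

The left side is the value of a polynomial map in the parameters. That map is specified by $i$, the rank, the two basis vectors and $\mu$.

*Case 2: every $\Phi$ is zero.* Taking $(\tilde\gamma,\tilde\delta)=(c(t_i),\ell)$ and using (7) gives $f_{x_i,\gamma}=\delta\bar u_{x_i}$ throughout $\mathcal E_i(\vartheta^j)$. Every solution of the joint system thus has $\delta\in\mathcal D$, and so $\delta\in R\ell$ by (9). One solution has $\delta=\ell$. Hence the $\delta$-component of some chosen basis vector is a nonzero multiple of $\ell$.

Put $d=a+\nu^2+1=O(r^{2/3})$. We have obtained at most $r^C$ polynomial maps $\Lambda$ on $R^d$, of degree at most $r^C$, such that every $\ell_j$ is proportional to a nonzero value of one of them. The constant is absolute; in particular, it does not depend on $p$, $k$ or $N$.

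*Step 4: counting.* For each $\Lambda$, the set

$$\{(\vartheta,y)\in R^{d+1}:y\Lambda(\vartheta)\in\Gamma\}$$

is defined by polynomials of degree at most $r^{C'}$. If the continuous map $(\vartheta,y)\mapsto y\Lambda(\vartheta)$ takes an isolated value of $\Gamma$ on a connected component, it is constant on that component. Lemma 5 and Milnor's theorem now give $N\le r^C(2r^{C'})^{d+1}$. This proves (8) and completes the proof of Theorem 2. □

**Proof of Theorem 3** A regular representation has a nonempty active set $S$, and it is a fully regular representation of the law of $(X,Z_S,Y)$. Apply (8) and sum over the fewer than $2^q$ choices of $S$ to obtain the upper bound.

For the lower bound, use Example 4 and append index covariates as before. On each index hyperplane, $1,X_2,\dots,X_q$ are linearly independent, which gives R1. The active set is $S=\{1\}\cup S'$, and $g'^\top Z$ is a nonzero constant. In (2), comparison of the coefficients of $W$ gives $\sum_{i\in S'}h_ia_i=0$, so $h_{S'}=0$. Thus $\delta^\top X$ is constant on the hyperplanes, and $\delta$ is proportional to $\beta$. Distinct sets $S'$ give distinct indices. □

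**Proof of Theorem 4** Take a law with $N$ indices, and let $\epsilon$ be less than half their minimal distance. The $N$ events $\{\|\hat\beta-\beta_j\|\le\epsilon\}$ are disjoint. This proves the upper bound $1/N$ and excludes shorter lists. A uniformly chosen member of a consistent list attains $1/N$, so it remains to construct the list.

For an integer $K$, let $\mathcal P_K\subset\mathcal P$ consist of the pairs for which:

- $\|X\|\le K$, $E(\|Z\|^4+Y^4)\le K$ and $e^\top\beta\ge1/K$;
- $g$ extends holomorphically, with bound $K$, to the complex $1/K$-neighborhood of the convex hull of the support of $U$;
- $E(ZZ^\top\mid U)\succeq I/K$, and $I_S(\delta)\ge\|\delta\|^2/K$ for $\delta\perp\beta$.

These sets increase to $\mathcal P$. Fix the sampling law $P$. We claim that

$$(Q_i,\beta_i)\in\mathcal P_K,\quad Q_i\Rightarrow P,\quad\beta_i\to\beta\quad\Longrightarrow\quad(P,\beta)\in\mathcal P. \tag{11}$$

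Along a subsequence, the index intervals converge and $S$ is constant. By Montel's theorem, the coefficient functions and their derivatives converge near the limiting interval along a further subsequence.

Equation (1) and the two lower bounds can be expressed through expectations with bounded continuous test functions. For $I_S$, bounded continuous $h$ suffice by approximation. The fourth-moment bound lets us pass to the limit in these expectations. If the limiting active set is smaller than $S$, the information for that set is only larger. This proves (11) for both notions of regularity.

Metrize weak convergence by

$$\mathrm d(P,Q)=\sum_{i\ge1}2^{-i}\Big|\int\phi_i\,d(P-Q)\Big|,$$

where the $\phi_i$ form a convergence-determining sequence of continuous functions with $|\phi_i|\le1$. Let $\tilde P_n$ be the first member of a fixed countable dense set within $1/n$ of the empirical law. This rounding makes the choices below measurable. Since $E\,\mathrm d(\tilde P_n,P)\le n^{-1/2}+n^{-1}$, the event $\mathrm d(\tilde P_n,P)\le n^{-1/4}$ has probability tending to one. Put

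$$B_{n,K}=\{\beta:(Q,\beta)\in\mathcal P_K\text{ for some } Q\text{ with }\mathrm d(Q,\tilde P_n)\le n^{-1/4}\}.$$

Let $\hat K$ be the largest $K\le n$ for which $B_{n,K}$ is covered by $N$ balls of radius $1/K$, and output their centers. If there is no such $K$, output anything.

Fix $(P,\beta)\in\mathcal P$ and any $K$ with $(P,\beta)\in\mathcal P_K$. By (11) and compactness of the sphere, on the event above and for all large $n$, the set $B_{n,K}$ lies within $1/K$ of the at most $N$ indices of $P$. Hence $\hat K\ge K$. On the same event, $\beta\in B_{n,\hat K}$, so some center is within $1/K$ of $\beta$. Since $K$ can be arbitrarily large, the list is consistent. □
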